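# Phase Retrieval from the Weak Set of One or Two Coded Diffraction Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null initialization of Chen, Fannjiang and Liu sees the data only through the *weak set*, the positions of the weakest samples. We ask how much of the object this binary image contains. For a fixed fraction of weak samples, we show that the null vector has an error floor that no oversampling ratio removes.

The weak set itself has no such floor. In dimension two or higher, it determines any spread object to any prescribed accuracy from two coded diffraction patterns, or from one if the object is real. The oversampling ratio is independent of the number of pixels. The reconstruction takes polynomial time, fails with exponentially small probability and tolerates a fixed fraction of adversarial bit errors. The key step is a uniqueness theorem for Gaussian speckle observed through a single threshold.

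## 1. Introduction

In coherent diffractive imaging every exposure damages the sample, so one wants to record as few diffraction patterns as possible. With random phase masks, two oversampled patterns determine a complex object and one determines a real object, provided the intensities are known exactly [11].

For this measurement scheme Chen, Fannjiang and Liu [7] proposed the null initialization. It selects the set $I$ of the weakest samples, by default the weaker half, and returns the unit vector whose diffracted field has the least energy on $I$. They proved that it is accurate for Gaussian measurement matrices. They also observed that it uses nothing but $I$, and attributed its tolerance to noise to this fact.

This observation raises a question. The set $I$ is a black-and-white picture of the diffraction patterns, with one bit per sample and no record of the threshold. Does it contain only a rough initial guess, or does it contain the object?

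We show that it contains the object, although the null vector does not extract it (Theorem 2.1 and Proposition 2.3). A bounded number of bits per pixel, from one or two exposures, suffices for any prescribed accuracy.

The proof has a local and a global part. A small window of a coded diffraction pattern resembles Gaussian speckle, and we prove that such a field is determined, up to phase and conjugation, by the region where its intensity lies below one threshold. The weak set therefore reveals the field patch by patch. The masks then allow the patches to be aligned.

### 1.1. Set-up

Let $d\ge2$, $\mathcal M=\{0,\dots,M-1\}^d$ and $n=M^d$. We identify functions on $\mathcal M$ with vectors in $\mathbb C^n$. The weak set carries no scale, so objects are normalized. We call $x_0$ **$K$-spread** if
$$\|x_0\|=1,\qquad \|x_0\|_\infty\le K/\sqrt n .$$
The object is deterministic and its support is unknown. Errors are measured by $\operatorname{dist}(x,x_0)=\min_{\alpha\in\mathbb R}\|e^{i\alpha}x-x_0\|$.

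A mask $\mu_l$ has independent entries, uniform on the unit circle. The diffracted field is
$$(\mathcal Y_lx)(t)=\sum_{k\in\mathcal M}\mu_l(k)x(k)e^{i\xi_k\cdot t},\qquad \xi_k=-2\pi k/M,\quad t\in\mathbb R^d,$$
and we write $Y_l=\mathcal Y_lx_0$. Parseval's identity reads
$$\sum_{t\in\mathcal M}|\mathcal Y_lx(t+s)|^2=n\|x\|^2,\qquad s\in\mathbb R^d.\tag{1.1}$$
For a positive integer $q$, the moduli $b(l,t)=|Y_l(t)|$ are sampled on $q^{-1}\mathbb Z^d/M\mathbb Z^d$. The oversampling ratio is $q^d$. As in [7], there are two cases.

**One-pattern case:** $x_0\in\mathbb R^n$ and only $l=1$ is measured.

**Two-pattern case:** $x_0\in\mathbb C^n$ and $l=1,2$ are measured with independent masks.

Let $N$ be the total number of samples. For $\sigma\in(0,1)$, the **weak set** $I$ consists of the positions $(l,t)$ of the $\lfloor\sigma N\rfloor$ smallest samples, with ties broken arbitrarily. The null vector $x_{\rm null}$ is a unit minimizer of
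$$x^*Wx:=\frac1N\sum_{(l,t)\in I}|\mathcal Y_lx(t)|^2 .$$
We put $\tau=-\ln(1-\sigma)$.

In the one-pattern case we set $\mu_2=\bar\mu_1$. Then $|Y_2(t)|=|Y_1(-t)|$, so reflection supplies the bits of a second pattern. This lets us treat both cases together.

An event holds *with overwhelming probability* if its probability is at least $1-e^{-cn}$ for $n\ge n_0$. Here $c,n_0>0$ may depend on the fixed parameters but not on the $K$-spread object. If $X$ is a function of independent uniform phases that is $L$-Lipschitz for the Euclidean norm, then
$$\mathbb P(|X-\mathbb EX|>s)\le 4e^{-cs^2/L^2}\tag{1.2}$$
with an absolute constant $c$. This follows from Gaussian concentration [16], since a uniform variable is a Lipschitz image of a Gaussian one.

### 1.2. Other literature

The null vector is analyzed for Gaussian matrices in [7, 8], and general spectral estimators are analyzed for Haar matrices in [10]. These models do not cover coded diffraction patterns.

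The closest results concern one-bit phase retrieval. Mroueh [17] recovers the object from bits that compare pairs of coded diffraction patterns, with a number of masks that grows with $n$. Chen and Yuan [6] obtain optimal rates for thresholded Gaussian measurements. For coded diffraction patterns they report experiments with dozens of masks.

Even with unquantized intensities, the guarantees that began with [5] and were recently sharpened in [4, 14] use at least of order $\log n$ masks. Those results need neither oversampling nor a spread object, and they give exact recovery. We know of no earlier guarantee for one-bit data with a bounded number of coded diffraction patterns.

The link between irreducibility and uniqueness is classical. See [13, 18] for Fourier magnitudes, and Curtis and Oppenheim [9] for exactly known threshold crossings. The proof of Theorem 3.3 follows their reasoning. The work lies in verifying irreducibility, because the limiting fields are transcendental and the parameter count used for polynomials is unavailable. For this we adapt the monodromy proof of Bertini's theorem, with a condition at infinity in the spirit of Broughton's tame polynomials [3].

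Recovering local pieces and then synchronizing their phases is a known strategy [1, 15]. The use of Grothendieck's inequality in place of an operator norm bound follows Guédon and Vershynin [12].

Section 2 states the results. Section 3 treats Gaussian speckle, and Sections 4 and 5 carry out the local and global reconstruction. Irreducibility is proved in Appendix A.

## 2. The weak set

**Theorem 2.1.** (Recovery from the weak set) *Fix $d\ge2$, $K\ge1$, $\sigma\in(0,1)$ and $\epsilon>0$. There is $q_0$ such that, for every integer $q\ge q_0$, there are $\eta,c,n_0>0$ and a deterministic polynomial-time algorithm with the following property, in both the one-pattern and the two-pattern case.*

*Let $n\ge n_0$ and let $x_0$ be $K$-spread. With probability at least $1-e^{-cn}$, simultaneously for all sets $I'$ of sample positions with $|I'\triangle I|\le\eta N$, the algorithm maps the masks and $I'$ to a vector $\hat x$ with*
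$$\operatorname{dist}(\hat x,x_0)\le\epsilon .$$

**Remark 2.2.** The number of bits, $N=O(n)$, has the optimal order. For given masks there are at most $2^N$ outputs. By Hoeffding's inequality, each is within distance $1/2$ of only an exponentially small fraction of the objects in $\{\pm n^{-1/2}\}^n$.

The number of patterns is also minimal, since one pattern cannot distinguish a randomly phased object from its twin image.

Some hypothesis on the object is necessary. If $x_0$ has just two nonzero entries, both positive, the ordering of the samples does not depend on their ratio.

The null vector does not have the property in Theorem 2.1.

**Proposition 2.3.** (Error floor) *In the two-pattern case, consider $K$-spread objects supported in $[\frac{M-1}3,\frac{2(M-1)}3]^d$. For every fixed $q$ and $\sigma$,*
$$\liminf_{n\to\infty}\ \mathbb E\operatorname{dist}(x_{\rm null},x_0)^2\ge\tfrac14\tau^4e^{-2\tau}.$$

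For $\sigma=1/2$, the root-mean-square error is thus asymptotically at least $0.12$ at every oversampling ratio. The proposition is proved in Section 3.1 and the theorem in Section 5.

## 3. Gaussian speckle

Let $\mathcal P$ be the set of probability densities $m$ on $[-10,10]^d$ with $m\le K^2$ and $\int\xi\,m(\xi)\,d\xi=0$. It is compact and metrizable for weak convergence.

For $m\in\mathcal P$, let $\mathbb P_m$ be the law of the circular complex Gaussian entire function $f$ with
$$\mathbb E_m f(z)\overline{f(z')}=\int e^{i\xi\cdot(z-\bar z')}m(\xi)\,d\xi,\qquad z,z'\in\mathbb C^d .$$
For real $t$, the variable $|f(t)|^2$ is standard exponential, so $\mathbb P_m(|f(t)|^2<\tau)=\sigma$.

For finite $T\subset\mathbb R^d$, the vector $f|_T$ is nondegenerate, because distinct exponentials are linearly independent on any set of positive measure. Its law is therefore continuous in $m$ in total variation.

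### 3.1. Local statistics

Define the centroid of the object and the local fields by
$$\xi_*=\sum_k|x_0(k)|^2\xi_k\in[-2\pi,0]^d,\qquad f_{l,t}(s)=e^{-i\xi_*\cdot s}\,Y_l(t+s).\tag{3.1}$$

**Proposition 3.1.** *Fix a finite set $T\subset\mathbb R^d$, a closed set $E\subset\mathbb C^T$ and $\beta,\theta>0$. Let $G$ be a deterministic subset of a translate of $\mathcal M$ with $|G|\ge\beta n$. With overwhelming probability,*
$$\frac{\#\{t\in G: f_{l,t}|_T\in E\}}{|G|}\le\max_{m\in\mathcal P}\mathbb P_m(f|_T\in E)+\theta .$$

*Proof.* The Lipschitz functions $\Psi_j=(1-j\operatorname{dist}(\cdot,E))_+$, with Euclidean distance, decrease to $\mathbf 1_E$. By Dini's theorem, one of them, $\Psi$, satisfies $\mathbb E_m\Psi(f|_T)\le\mathbb P_m(f|_T\in E)+\theta/3$ for all $m$.

The law of $f_{l,t}$ does not depend on $t$. Spread the mass $|x_0(k)|^2$ uniformly over the cube of side $2\pi/M$ centered at $\xi_k-\xi_*$. This gives a density in $\mathcal P$.

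Along any sequence of objects with $n\to\infty$, a subsequence of these densities converges to some $m$. Along that subsequence, $f_{l,t}|_T$ converges in law to $f|_T$ under $\mathbb P_m$, by Lindeberg's theorem. Hence, for large $n$ and uniformly in $x_0$,
$$\mathbb E\Psi(f_{l,t}|_T)\le\max_m\mathbb E_m\Psi(f|_T)+\theta/3 .$$
By Cauchy–Schwarz and (1.1), the average of $\Psi(f_{l,t}|_T)$ over $G$ is Lipschitz in the mask phases, with constant $\operatorname{Lip}(\Psi)K\sqrt{|T|/(\beta n)}$. Now apply (1.2). ∎

Let $I_\tau$ be the set of sample positions with $|Y_l(t)|^2<\tau$. Apply the proposition to $\{|y|^2\le\tau\}$ and $\{|y|^2\ge\tau\}$ on each of the $q^d$ translates of $\mathcal M$ that form the sampling grid. Since one of $I$ and $I_\tau$ contains the other, we obtain, for each fixed $\eta>0$,
$$|I\triangle I_\tau|\le\eta N\quad\text{with overwhelming probability.}\tag{3.2}$$

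*Proof of Proposition 2.3.* Let $P$ be the projection onto the complex orthogonal complement of $x_0$. We have $Wx_{\rm null}=\lambda x_{\rm null}$ with $\|W-\lambda\|\le1$. Therefore
$$\|PWx_0\|\le\|(W-\lambda)x_0\|\le\operatorname{dist}(x_{\rm null},x_0).$$

Define $W_l$ by letting $x^*W_lx$ be the grid average of $\mathbf 1_{\{|Y_l|^2<\tau\}}|\mathcal Y_lx|^2$. Then
$$\big\|Wx_0-\tfrac12(W_1+W_2)x_0\big\|^2\le\frac1N\sum_{(l,t)\in I\triangle I_\tau}|Y_l(t)|^2 .$$
The right side tends to zero in mean, by (3.2), Cauchy–Schwarz and $\mathbb E|Y_l(t)|^4\le2$. The vectors $PW_lx_0$ are independent and identically distributed, so
$$\mathbb E\big\|\tfrac12P(W_1+W_2)x_0\big\|^2\ge\tfrac12\mathbb E\|PW_1x_0\|^2 .$$

By the support assumption, there is $v\in\mathbb C^n$ with $\mathcal Y_1v=(|Y_1|^2-2)Y_1$. By Proposition 3.1, the empirical law of $|Y_1|^2$ on the grid converges in probability to the exponential law. Every moment of $Y_1(t)$ is bounded uniformly in $n$. Hence, in probability,
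$$v^*x_0\to0,\qquad\|v\|^2\to2,\qquad v^*W_1x_0\to\int_0^\tau(s^2-2s)e^{-s}ds=-\tau^2e^{-\tau}.$$
Testing $PW_1x_0$ against $v$ gives $\liminf\mathbb E\|PW_1x_0\|^2\ge\tau^4e^{-2\tau}/2$, and the result follows. ∎

### 3.2. Uniqueness

For an entire function $f$, write
$$f^\sharp(z)=\overline{f(\bar z)},\qquad F_f=ff^\sharp-\tau,\qquad Z(f)=\{z\in\mathbb C^d:f(z)=0\}.$$
Thus $F_f=|f|^2-\tau$ on $\mathbb R^d$. We call $f$ **regular** if the following hold.

* **(R1)** $|f(z)|\le Ce^{C|z|}$ for some $C$.
* **(R2)** For both $H=f$ and $H=F_f$, the set $Z(H)$ is connected and $\nabla H\ne0$ on it.
* **(R3)** $F_f$ takes both signs on $\mathbb R^d$. For each $j$, along either half of the $j$-th real coordinate axis, the Cesàro means of $|f|^2$, $F_f^2$ and $\operatorname{Im}(\bar f\partial_jf)$ tend to $1$, $1+(1-\tau)^2$ and $0$, respectively.

The regular functions form a Borel set for locally uniform convergence. Only connectedness needs comment. Among functions with $\nabla H\neq0$ on $Z(H)$, consider the property that any two zeros in a given closed ball are joined by a path in $Z(H)$. This property is open by the implicit function theorem, and connectedness means that it holds for every ball of integer radius about the origin.

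**Theorem 3.2.** (Irreducibility) *Let $d\ge2$. For every $m\in\mathcal P$, the function $f$ is regular $\mathbb P_m$-almost surely.*

The proof is in Appendix A.

**Theorem 3.3.** (Uniqueness from one threshold) *Let $f$ and $g$ be regular. If $\{|f|^2<\tau\}$ and $\{|g|^2<\tau\}$ contain the same points of $\mathbb Q^d$, then $g=e^{i\alpha}f$ or $g=e^{i\alpha}f^\sharp$ for some real $\alpha$.*

*Proof.* We use the following fact twice. If two entire functions of exponential type have the same zero set and nonvanishing gradients on it, their quotient is $e^{a+\beta\cdot z}$. Indeed, the quotient is $e^h$ with $h$ entire. By Hadamard's factorization theorem, $h$ is affine on every complex line through a fixed point outside the zero set. Hence $h$ is affine.

By (R3), $F_f$ has a real zero. By (R2), its real zeros near that point form a hypersurface $S$ across which $F_f$ changes sign. Every point of $S$ is a limit of rational points where $F_g<0$ and of rational points where $F_g\ge0$. So $F_g=0$ on $S$.

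Take $F_f$ and $d-1$ of the variables $z_j$ as local holomorphic coordinates. They identify $S\subset Z(F_f)$ with an open piece of $\mathbb R^{d-1}\subset\mathbb C^{d-1}$. Thus $F_g$ vanishes on an open subset of the connected complex manifold $Z(F_f)$, and therefore on all of it.

By symmetry $Z(F_f)=Z(F_g)$, so $F_g=e^{a+\beta\cdot z}F_f$. The factor is real on $\mathbb R^d$ and positive at a common weak point, so we may take $a$ and $\beta$ real. Comparing the means of $F_f^2$ and $F_g^2$ in (R3) gives first $\beta=0$ and then $a=0$. Hence $ff^\sharp=gg^\sharp$.

One of $g,g^\sharp$ vanishes identically on the connected manifold $Z(f)$. Since $g^\sharp$ is also regular, we may assume it is $g$. If $Z(f)$ is nonempty, it is open and closed in $Z(g)$, so the two sets coincide. If it is empty, so is $Z(g)$.

Since $|g|=|f|$ on $\mathbb R^d$, it follows that $g=e^{i\alpha+i\beta\cdot z}f$ with $\alpha,\beta$ real. Finally,
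$$\operatorname{Im}(\bar g\partial_jg)=\operatorname{Im}(\bar f\partial_jf)+\beta_j|f|^2,$$
and (R3) gives $\beta=0$. ∎

## 4. Local reconstruction

Let $\Lambda=\{0,\dots,R-1\}^d$. On $\mathbb C^\Lambda$ we use the distance modulo phase and conjugation,
$$\varrho(g,g')=R^{-d/2}\min_{\alpha\in\mathbb R}\min\big\{\|g-e^{i\alpha}g'\|,\ \|g-e^{i\alpha}\overline{g'}\|\big\}.$$
Functions on larger sets are restricted to $\Lambda$ when they appear in $\varrho$.

A **table** is a map $\mathcal T:\{0,1\}^T\to\mathbb C^\Lambda$, where $T\subset\mathbb R^d$ is finite. We write $\mathcal T[f]$ for its value on the bits $\mathbf 1_{\{|f(s)|^2<\tau\}}$, $s\in T$. The density $m$ depends on the unknown object, so one table must serve all of $\mathcal P$.

**Proposition 4.1.** *Let $0<\theta<1/6$. For all $R\ge R_0(d,K,\theta)$ and all $q\ge q_0(d,K,\sigma,\theta,R)$, there is a table with $\Lambda\subset T\subset q^{-1}\mathbb Z^d$, all of whose values have norm $R^{d/2}$, such that*
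$$\mathbb P_m\big(\varrho(\mathcal T[f],f)\ge\theta\big)\le\theta\qquad\text{for all }m\in\mathcal P.$$

*Proof.* For a table $\mathcal D$ that reads rational points, put $r_{\mathcal D}(m)=\mathbb P_m(\varrho(\mathcal D[f],f)>\theta/12)$. This is a continuous function on $\mathcal P$.

Let $\pi$ be a probability measure on $\mathcal P$ and draw $f$ from $\int\mathbb P_m\,d\pi$. Let $g$ be a conditionally independent copy of $f$, given the bits at all rational points. Theorems 3.2 and 3.3 give $\varrho(f,g)=0$ almost surely.

Hence the class of $f|_\Lambda$ modulo phase and conjugation is almost surely a measurable function of countably many bits. Such a function is a limit in probability of functions of finitely many bits. Therefore
$$\inf_{\mathcal D}\int r_{\mathcal D}\,d\pi=0\qquad\text{for every }\pi.\tag{4.1}$$

It follows that some finite convex combination satisfies $\sum_ip_ir_{\mathcal D_i}<\theta/8$ on $\mathcal P$. Otherwise the Hahn–Banach theorem would separate the convex hull of the $r_{\mathcal D}$ from the open convex set $\{u\in C(\mathcal P):\max u<\theta/8\}$. That set is stable under subtracting nonnegative functions, so the separating functional would be positive. After normalization it would contradict (4.1).

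Combine the $\mathcal D_i$ into one table. It returns any of their outputs that lies within $\theta/6$ of outputs of total weight greater than $1/2$, and returns zero if there is none. By Markov's inequality, outside an event of probability $\theta/4$ the tables with error at most $\theta/12$ have total weight greater than $1/2$. The combined table then has error at most $\theta/4$.

Next move each reading point to a nearest point of $q^{-1}\mathbb Z^d$. We have $\mathbb E_m|f(s)-f(s')|^2\le C|s-s'|^2$, and $|f(s)|^2$ has a bounded density. So for large $q$, uniformly in $m$, some bit changes with probability at most $\theta/4$. Enlarge the reading set to contain $\Lambda$.

Finally, Parseval's identity for the periodization of $m$ gives
$$\operatorname{Var}_m\big(R^{-d}\|f|_\Lambda\|^2\big)\le R^{-d}\sum_{s\in\mathbb Z^d}\Big|\int e^{i\xi\cdot s}m\,d\xi\Big|^2\le C(d,K)R^{-d}.$$
For $R\ge R_0$, the number $R^{-d/2}\|f|_\Lambda\|$ is thus within $\theta/4$ of $1$ outside an event of probability $\theta/4$. Replace each table value by a nearest vector of norm $R^{d/2}$. Outside the three exceptional events, the error is at most $3\theta/4$. ∎

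Let $G=\{t\in R\mathbb Z^d:t+\Lambda\subset\mathcal M\}$. The **patches** $t+\Lambda$, $t\in G$, are disjoint and cover all but $o(n)$ points of $\mathcal M$. Given $I'$, let $g_{l,t}\in\mathbb C^\Lambda$ be the value of $\mathcal T$ on the bits of $I'$ in pattern $l$ at the positions $t+T$, taken modulo $M$.

**Proposition 4.2.** *For $\theta,R,q$ as above, there is $\eta>0$ such that the following holds with overwhelming probability. For every $I'$ with $|I'\triangle I|\le\eta N$ and for $l=1,2$,*
$$\sum_{t\in G}R^d\varrho(g_{l,t},f_{l,t})^2\le19\,\theta n,\qquad\sum_{t\in\mathcal M\setminus(G+\Lambda)}|Y_l(t)|^2\le6\,\theta n.\tag{4.2}$$

*Proof.* Let $E$ be the closure of $\{y\in\mathbb C^T:\varrho(\mathcal T[y],y)\ge\theta\}$. Taking the closure adds only points with some $|y(s)|^2=\tau$, so $\mathbb P_m(f|_T\in E)\le\theta$. By Proposition 3.1, the table applied to the bits of $I_\tau$ has error at least $\theta$ on at most $2\theta|G|$ patches.

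By (3.2), $|I'\triangle I_\tau|\le2\eta N$. Each bit of a pattern is read for at most $|T|$ patches. Choose $\eta$, independent of $n$, so that $2\eta N|T|\le\theta|G|$ for large $n$. Then $\varrho(g_{l,t},f_{l,t})<\theta$ on all but $3\theta|G|$ patches.

For large $n$, the sum of $|Y_l|^2$ over these good patches is at least
$$(1-\theta)^2(1-3\theta)R^d|G|\ge(1-6\theta)n .$$
By (1.1), the rest of $\mathcal M$ carries at most $6\theta n$. This proves the second bound.

On a bad patch, use $R^d\varrho^2\le2R^d+2\|f_{l,t}|_\Lambda\|^2$. The first sum is then at most $(\theta^2+6\theta+12\theta)n$. ∎

## 5. Global reconstruction

It remains to find the centroid, together with a phase and a choice of conjugation on each patch.

### 5.1. The algorithm

Let $\delta>0$ be small and put $\theta=\delta^2$. Fix a finite set $\Xi\subset\mathbb R^d$, independent of $n$, that comes within $\delta/(R\sqrt d)$ of every point of $[-2\pi,0]^d$.

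By (1.1), a vector $w\in\mathbb C^n$ can be specified by prescribing $\mathcal Y_lw$ on $\mathcal M$. For $\xi\in\Xi$, let $\mathcal W_l(\xi)$ consist of the vectors whose field vanishes on $\mathcal M\setminus(G+\Lambda)$ and satisfies
$$\mathcal Y_lw(t+s)=e^{i\xi\cdot s}\big(a_t\,g_{l,t}(s)+a_t'\,\overline{g_{l,t}(s)}\big),\qquad t\in G,\ s\in\Lambda,\tag{5.1}$$
where the real and imaginary parts of $a_t,a_t'$ lie in $[-1,1]$.

Let $\mathcal S_l(\xi)\subset\mathcal W_l(\xi)$ be the subset in which, for every $t$, one of $a_t,a_t'$ has modulus one and the other is zero. Vectors in $\mathcal W_l(\xi)$ have norm at most $3$. Vectors in $\mathcal S_l(\xi)$ have norm at most $1$.

We use the following theorem of Alon and Naor [2]. There are an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm that, given a real matrix $A$, finds sign vectors $u,v$ with $u^\top Av\ge c_0\max_{\|u'\|_\infty,\|v'\|_\infty\le1}u'^\top Av'$.

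> **Algorithm 1: Reconstruction from the weak set**
>
> 1. Read all $g_{l,t}$ from $I'$ using the table.
> 2. For each $\xi\in\Xi$, apply the Alon–Naor algorithm to $\operatorname{Re}(w_1^*w_2)$ on $\mathcal W_1(\xi)\times\mathcal W_2(\xi)$, viewed as a bilinear form in the real coefficients. Keep the pair $(\hat w_1,\hat w_2)$ with the largest value.
> 3. Output a maximizer $\hat x$ of $\operatorname{Re}(\hat w_1^*w)$ over $w\in\bigcup_{\xi\in\Xi}\mathcal S_2(\xi)$.

For fixed $\xi$, Step 3 splits over the patches. On each patch one takes the correlation of larger modulus and matches its phase. The algorithm therefore runs in polynomial time.

### 5.2. Decorrelation

We show that vectors built from the two patterns can be correlated only through $x_0$.

**Proposition 5.1.** *Let $L_l,L_l'$ be deterministic $n\times n$ matrices of operator norm at most $2K/\sqrt n$, and let*
$$w_l=\bar\mu_l\odot(L_l\mu_l+L_l'\bar\mu_l),\qquad l=1,2,$$
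*where $\odot$ is the entrywise product. In both the one-pattern and the two-pattern case, for $0<\delta<1$,*
$$\mathbb P\Big(\Big|w_1^*w_2-\sum_k\overline{L_1(k,k)}L_2(k,k)\Big|>\delta\Big)\le12\,e^{-c_1\delta^4n},\qquad c_1=c_1(K)>0.$$

*Proof.* The displayed sum is $\mathbb E\,w_1^*w_2$. For independent masks this follows from $\mathbb Ew_l(k)=L_l(k,k)$. If $\mu_1=\mu$ and $\mu_2=\bar\mu$, then
$$\overline{w_1(k)}w_2(k)=\mu(k)^2\,(\overline{L_1}\bar\mu+\overline{L_1'}\mu)(k)\,(L_2\bar\mu+L_2'\mu)(k),$$
and the only monomial with nonzero mean is $\mu(k)^2\bar\mu(k)^2$.

Put $z_l=L_l\mu_l+L_l'\bar\mu_l$. This vector has norm at most $4K$ and is $4K/\sqrt n$-Lipschitz in the phases. Each entry is a sum of independent centered terms, so $\mathbb E|z_l(k)|^4\le CK^4/n^2$.

Let $\tilde z_l$ be the projection of $z_l$ onto the polydisc $\{\|z\|_\infty\le B/\sqrt n\}$, and put $\tilde w_l=\bar\mu_l\odot\tilde z_l$. Then
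$$\mathbb E\|w_l-\tilde w_l\|^2\le\frac n{B^2}\sum_k\mathbb E|z_l(k)|^4\le\frac{CK^4}{B^2}.$$
Choose $B=C'K^3/\delta$ so that $\mathbb E\|w_l-\tilde w_l\|\le\delta/(64K)$.

The quantity $\|w_l-\tilde w_l\|$ is the distance from $z_l$ to the polydisc, so it is $4K/\sqrt n$-Lipschitz. By (1.2), it exceeds $\delta/(32K)$ with probability at most $4e^{-c(K)\delta^2n}$. Truncation thus changes the mean of $w_1^*w_2$ by at most $\delta/8$. Outside these two exceptional events, it changes the value by at most $\delta/4$.

Each $\tilde w_l$ is $(B+4K)/\sqrt n$-Lipschitz, so $\tilde w_1^*\tilde w_2$ is $8K(B+4K)/\sqrt n$-Lipschitz. Apply (1.2) with $s=\delta/2$. ∎

In the rest of this section, $C$ denotes absolute constants.

**Proposition 5.2.** *Let $R$ be sufficiently large in terms of $d,K,\delta$, and let $q,\eta$ be as in Section 4. With overwhelming probability, for every $I'$ with $|I'\triangle I|\le\eta N$ and all $w_l\in\bigcup_\xi\mathcal W_l(\xi)$,*
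$$|w_1^*w_2-(w_1^*x_0)(x_0^*w_2)|\le C\delta.\tag{5.2}$$

*Proof.* In (5.1), replace each $g_{l,t}$ by the nearest vector of the form $e^{i\alpha}f_{l,t}|_\Lambda$ or $e^{i\alpha}\overline{f_{l,t}}|_\Lambda$. By (4.2), this moves $w$ by at most $C\delta$. By (3.1), the new field on $\mathcal M$ is $\omega Y_l+\omega'\overline{Y_l}$, where $\omega,\omega'$ vanish off the patches and
$$\omega(t+s)=c_te^{i(\xi-\xi_*)\cdot s},\qquad\omega'(t+s)=c_t'e^{i(\xi+\xi_*)\cdot s},\qquad|c_t|,|c_t'|\le2 .$$
Round $c_t,c_t'$ to a fixed $\delta$-net of the disc of radius $2$. By (1.1), this moves $w$ by at most a further $2\delta$.

The rounded pairs $(\omega,\omega')$ lie in a family that depends on neither the masks nor $I'$. It has at most $|\Xi|(C/\delta)^{4n/R^d}$ members. Add to it the constant pair $(1,0)$, which represents $x_0$.

Let $\Phi=(e^{i\xi_k\cdot t})_{t,k\in\mathcal M}$, so that $\Phi/\sqrt n$ is unitary. The vector with field $\omega Y_l+\omega'\overline{Y_l}$ has the form in Proposition 5.1, with
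$$L=\Phi^{-1}\operatorname{diag}(\omega)\,\Phi\operatorname{diag}(x_0),\qquad L'=\Phi^{-1}\operatorname{diag}(\omega')\,\overline\Phi\operatorname{diag}(\bar x_0).$$
Both norms are at most $2K/\sqrt n$. The diagonal of $L$ is $\kappa x_0$, where $\kappa$ is the mean of $\omega$ over $\mathcal M$.

Choose $R$ with $8R^{-d}\ln(C/\delta)\le c_1\delta^4/2$. A union bound shows that, with overwhelming probability,
$$|w_1^*w_2-\bar\kappa_1\kappa_2|\le\delta$$
for all vectors $w_1,w_2$ arising from the family. Taking one of them to be $x_0$ gives $|x_0^*w_l-\kappa_l|\le\delta$. This proves (5.2) on the family, and the approximation above proves it in general. ∎

### 5.3. Proof of Theorem 2.1

Choose the parameters in the order $\delta,R,q,\eta$, and work on the events of Propositions 4.2 and 5.2.

Let $\xi^0\in\Xi$ be nearest to $\xi_*$, so that $|e^{i(\xi^0-\xi_*)\cdot s}-1|\le\delta$ on $\Lambda$. On each patch, choose the phase and conjugation that attain $\varrho(g_{l,t},f_{l,t})$. By (4.2), this gives vectors
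$$x_l\in\mathcal S_l(\xi^0),\qquad\|x_l-x_0\|\le C\delta,\qquad l=1,2 .$$
In particular $\operatorname{Re}(x_1^*x_2)\ge1/2$ for small $\delta$. Step 2 therefore yields $\operatorname{Re}(\hat w_1^*\hat w_2)\ge c_0/2$. By (5.2) and $\|\hat w_2\|\le3$, for small $\delta$,
$$\gamma:=|\hat w_1^*x_0|\ge c_0/12 .$$

The set searched in Step 3 contains $e^{i\alpha}x_2$ for all $\alpha$. Hence
$$|\hat w_1^*\hat x|\ge|\hat w_1^*x_2|\ge\gamma-C\delta .$$
By (5.2), the left side is at most $\gamma|x_0^*\hat x|+C\delta$. It follows that $|x_0^*\hat x|\ge1-C\delta$. Since $\|\hat x\|\le1$,
$$\operatorname{dist}(\hat x,x_0)^2\le2-2|x_0^*\hat x|\le C\delta .$$
Take $\delta$ to be a small absolute multiple of $\min(\epsilon^2,1)$. ∎

**Remark 5.3.** (Noise) An unknown strictly increasing detector response leaves $I$ unchanged. Small additive noise of arbitrary form is also covered.

Suppose $\|b'-b\|\le\nu\|b\|=\nu\sqrt N$. Let $I'$ be the weak set of $b'$ and put $J=\{b'<\sqrt\tau\}$. For fixed $s>0$, Proposition 3.1 shows that, with overwhelming probability, at most $CsN$ entries of $b$ are within $s$ of $\sqrt\tau$. Thus $|J\triangle I_\tau|\le(Cs+\nu^2/s^2)N$.

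The sets $I'$ and $J$ are nested and $|I'|=|I|$, so $|I'\triangle I|\le2|J\triangle I|$. By (3.2), Theorem 2.1 applies whenever $\nu$ is below a positive constant independent of $n$.

**Remark 5.4.** (Nonnegative objects) If $x_0\ge0$, Step 2 can be replaced by $\hat w_1=n^{-1/2}(1,\dots,1)$. This vector has $\hat w_1^*x_0\ge1/K$. It has the form in Proposition 5.1 with $L_1=n^{-1/2}\mathrm{Id}$ and $L_1'=0$, so it satisfies (5.2). With $\delta$ reduced by a factor $K$, the reconstruction takes $O(n\log n)$ operations.

## 6. Conclusion and discussion

The set that the null initialization uses to form a first guess already determines a spread object, to any fixed accuracy, at an oversampling ratio independent of the image size. Finer sampling of one or two exposures can thus replace both further exposures and all grey levels of the detector.

The result is qualitative in $\epsilon$. The table comes from a compactness argument. It is finite and independent of $n$ and of the object, but we have no bound on its size or on $q_0$ and $1/\eta$. We therefore make no claim that Algorithm 1 is practical, and we report no numerical experiments. It remains open whether the error can decay almost inversely with the number of bits per pixel, as it does for Gaussian measurements [6].

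The hypothesis $d\ge2$ enters through Proposition A.1, where every component of a zero set must be unbounded. In one dimension the zeros are isolated, and the local reconstruction breaks down.

## Appendix A. Proof of Theorem 3.2

Fix $m\in\mathcal P$. Constants in this appendix may depend on $m$, $d$ and $\tau$.

The restriction of $f$ to a real coordinate axis is a stationary Gaussian process with atomless spectral measure, and is therefore ergodic. Birkhoff's theorem and $\int\xi\,m\,d\xi=0$ give (R3). For (R1) and (R2), we combine a deterministic criterion with an estimate at infinity.

### A.1. A criterion for connectedness

**Proposition A.1.** *Let $d\ge2$, let $H,U$ be entire on $\mathbb C^d$, and put $H_\lambda=H+\lambda U$ for $\lambda\in\mathbb C$. Assume:*

*(a) $\nabla H\ne0$ on $Z(H)$, and $U$ vanishes identically on no component of $Z(H)$.*

*(b) For every $r$ there is $r'$ such that $|\nabla H_\lambda(z)|>|U(z)|$ whenever $|\lambda|\le r$, $|z|\ge r'$ and $H_\lambda(z)=0$.*

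*Then $Z(H)$ is connected.*

*Proof.* By (b), the analytic set $\{(\lambda,z):H_\lambda(z)=0,\ \nabla H_\lambda(z)=0\}$ projects properly to the $\lambda$-plane. By Remmert's proper mapping theorem, its image $\Delta$ is analytic. Since $0\notin\Delta$, the set $\Delta$ is closed and discrete.

Given a smooth path $\lambda(s)$, $0\le s\le1$, transport points of $Z(H_{\lambda(s)})$ by
$$\dot z=-\dot\lambda\,U(z)\,\frac{\overline{\nabla H_\lambda(z)}}{|\nabla H_\lambda(z)|^2}.\tag{A.1}$$
This preserves the equation $H_\lambda(z)=0$. By (b), $|\dot z|\le|\dot\lambda|$ outside a ball, so solutions stay bounded. If the path avoids $\Delta$, the gradient never vanishes on the fibers. The transport then exists along the whole path and is continuous in its initial data.

Take two components of $Z(H)$ and points $p_0,p_1$ in them where $U\ne0$. Both points lie in
$$\Omega=\{z:U(z)\ne0,\ -H(z)/U(z)\notin\Delta\}.$$
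This open set is connected, because it is obtained from $\mathbb C^d$ by twice removing a proper analytic subset. Join $p_0$ to $p_1$ by a smooth path $p(s)$ in $\Omega$.

Then $\lambda(s)=-H(p(s))/U(p(s))$ is a loop at $0$ that avoids $\Delta$, and $p(s)\in Z(H_{\lambda(s)})$. Let $\Theta:Z(H)\to Z(H)$ be the transport around this loop. Transporting each $p(s)$ along $\lambda|_{[s,1]}$ gives a path in $Z(H)$ from $\Theta p_0$ to $p_1$.

It remains to connect $p_0$ to $\Theta p_0$. The component of $p_0$ is a closed complex submanifold of dimension $d-1\ge1$, so it is unbounded by the maximum principle. Choose a point $p$ in it with $|p|>r'+\operatorname{length}(\lambda)$, where $r'$ corresponds to $r=\max|\lambda|$.

The contracted loops $u\lambda(s)$, $0\le u\le1$, may meet $\Delta$. Nevertheless, by (b), the solutions of (A.1) starting from $p$ exist along all of them and stay in $\{|z|>r'\}$. Their endpoints form a path in $Z(H)$ from $p$ to $\Theta p$. By continuity of $\Theta$, the points $\Theta p$ and $\Theta p_0$ lie in one component. Hence so do $p_0$ and $p_1$. ∎

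### A.2. Nondegeneracy at infinity

Let $h(y)=\max_{\xi\in\operatorname{supp}m}(-\xi\cdot y)$. This function is Lipschitz, and $\mathbb E_m|f(t+iy)|^2\le e^{2h(y)}$. Since $m$ is a centered density, $h(y)\ge h_0|y|$ for some $h_0>0$. For a polynomial in $\xi$, we write $|\cdot|$ for the Euclidean norm of its coefficients.

**Proposition A.2.** *For every $\gamma>0$ there is $c>0$ such that, for all $y\in\mathbb R^d$ and all complex affine functions $\alpha,\beta$ of $\xi$,*
$$\big\|\alpha e^{-\xi\cdot y-h(y)}+\beta e^{\xi\cdot y-h(-y)}\big\|_{L^2(m)}\ge c\min(|y|,1)^3e^{-\gamma|y|}(|\alpha|+|\beta|).$$

*Proof.* For bounded $y\neq0$ it suffices, after multiplying by bounded factors and rescaling $\alpha,\beta$, to consider $\alpha+\beta e^s$ with $s=2\xi\cdot y$. Write $\beta=\beta_0+\beta_1$, with $\beta_0$ constant and $\beta_1$ linear.

Let $\Pi$ be the Taylor polynomial of $\alpha+\beta e^s$ of degree three in $\xi$. Its homogeneous parts of degrees two and three are
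$$s(\beta_0s/2+\beta_1),\qquad s^2(\beta_0s/6+\beta_1/2).$$
The norm of a product of polynomials of bounded degree is comparable to the product of their norms. Hence
$$|\beta_0||y|+|\beta_1|\le C|\Pi||y|^{-2},\qquad|\alpha|+|\beta|\le C|\Pi||y|^{-3}.$$
On the support of $m$, the Taylor remainder is at most $C(|\beta_0||y|^4+|\beta_1||y|^3)\le C|\Pi||y|$. Since $\|\Pi\|_{L^2(m)}\ge c|\Pi|$, the bound follows for small $y$.

The same calculation shows that the real-analytic function $\alpha+\beta e^s$ is not identically zero when $y\ne0$ and $(\alpha,\beta)\ne0$. It is therefore nonzero in $L^2(m)$. Compactness gives the bound on every closed annulus about the origin.

For large $y$, assume $\gamma<h_0/2$ and, by symmetry, $|\alpha|\ge|\beta|$. The set $S=\{\xi:-\xi\cdot y\ge h(y)-\gamma|y|\}$ contains a ball of radius $\gamma$ centered in $\operatorname{supp}m$. By compactness of the support, its $m$-mass is bounded below independently of $y$.

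The part of $[-10,10]^d$ where $|\alpha(\xi)|\le u|\alpha|$ has volume $O(u)$. Since $m\le K^2$, we get $\|\alpha\mathbf 1_S\|_{L^2(m)}\ge c|\alpha|$. On $S$, the first exponential is at least $e^{-\gamma|y|}$ and the second is at most $e^{-3\gamma|y|}$. The triangle inequality finishes the proof. ∎

Tile $\mathbb C^d$ by closed unit cubes $Q$ with centers $z_Q=t_Q+iy_Q\in\mathbb Z^d+i\mathbb Z^d$. On $Q$, put
$$u=e^{-h(y_Q)}f,\qquad v=e^{-h(-y_Q)}f^\sharp,\qquad\tau_Q=\tau e^{-h(y_Q)-h(-y_Q)},$$
and let $J_Q=(u,v,\nabla u,\nabla v)\in\mathbb C^{2d+2}$. A point of $Q$ is a zero of $f$ or of $F_f$ with vanishing gradient exactly when $J_Q$ lies in
$$\Sigma_Q=\{(u,v,p,p'):u=0,\ p=0\}\cup\{(u,v,p,p'):uv=\tau_Q,\ up'+vp=0\}.$$
Let $D_Q$ be the Euclidean distance between $J_Q(Q)$ and $\Sigma_Q$.

We use Wongkew's theorem [19] in the following form. Let a real algebraic set of codimension at least $k$ in $\mathbb R^D$ be defined by polynomials of bounded degree. For $\zeta\le B$, its $\zeta$-neighborhood meets a ball of radius $B$ in volume at most $C\zeta^kB^{D-k}$, where $C$ depends only on $D$ and the degree. Both parts of $\Sigma_Q$ have real codimension $2d+2$ and are defined in degree at most two.

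**Proposition A.3.** *There is $a=a(d)>0$ such that, for every $\gamma>0$, all $Q$ and all $0<\zeta<1$,*
$$\mathbb P_m(D_Q\le\zeta)\le C_\gamma e^{\gamma|y_Q|}\zeta^a .$$

*Proof.* Let $B_Q$ be the sum of the supremum norm and the Lipschitz constant of $J_Q$ on $Q$. Cauchy's integral formula gives $\mathbb E_mB_Q\le C$, uniformly in $Q$. Put
$$s=\zeta^{1/(12d+12)},\qquad B=s^{-1/(4d+4)}.$$
We may assume that $\zeta$ is small. The event $B_Q>B$ has probability at most $C/B$. Suppose that $B_Q\le B$ and that $J_Q(z)$ is within $\zeta$ of $\Sigma_Q$ for some $z\in Q$.

*Case 1: $|\operatorname{Im}z|\ge s$.* Take a fixed $\zeta/B$-net of this part of $Q$, with at most $C(B/\zeta)^{2d}$ points. At one net point, $J_Q$ lies in the ball of radius $B$ and within $2\zeta$ of $\Sigma_Q$. That region has volume at most $C(\zeta B)^{2d+2}$.

At a fixed point, $(u,\nabla u,\bar v,\overline{\nabla v})$ is a circular Gaussian vector. Up to bounded rescalings of $\alpha$ and $\beta$, the standard deviations of its linear functionals are the norms in Proposition A.2. Applying that proposition with $\gamma/(4d+4)$ bounds its density by $Cs^{-12(d+1)}e^{\gamma|y_Q|}$. This case therefore has probability at most
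$$Ce^{\gamma|y_Q|}B^{4d+2}s^{-12(d+1)}\zeta^2\le Ce^{\gamma|y_Q|}\zeta^{1/2}.$$

*Case 2: $|\operatorname{Im}z|<s$.* Here $y_Q=0$. Take a fixed $s$-net of $Q\cap\mathbb R^d$ with at most $Cs^{-d}$ points. At one net point $t$, the jet is within $3Bs$ of $\Sigma_Q$. Hence
$$|f(t)|+|\nabla f(t)|\le CBs\qquad\text{or}\qquad|F_f(t)|+|\nabla F_f(t)|\le CB^2s .$$

Since $m$ is centered, $f(t)$ and $\nabla f(t)$ are independent nondegenerate Gaussians. The variable $F_f(t)$ has a bounded density. Given $f(t)$ with $|f(t)|^2\ge\tau/2$, so does the real vector $\nabla F_f(t)=2\operatorname{Re}(\overline{f(t)}\nabla f(t))$. Each alternative thus has probability at most $C(B^2s)^{d+1}$. This case has probability at most $CB^{2d+2}s=Cs^{1/2}$.

Adding the three bounds proves the claim with $a=1/(48(d+1)^2)$. ∎

### A.3. Completion of the proof

Since $\mathbb E_mB_Q\le C$, the Borel–Cantelli lemma gives $B_Q\le(2+|z_Q|)^{2d+1}$ for all but finitely many $Q$, almost surely. This proves (R1).

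By Proposition A.3, almost surely $D_Q>0$ for every $Q$. Hence the gradients in (R2) do not vanish.

Now take $\gamma=ah_0/2$ and an integer $p\ge(2d+1)/a$. By Borel–Cantelli, almost surely
$$D_Q>\zeta_Q:=(2+|z_Q|)^{-p}e^{-h_0|y_Q|/2}\quad\text{for all but finitely many }Q.\tag{A.2}$$
Fix a realization with these properties. Let
$$\varphi(z)=\prod_{j=1}^d\left(\frac{\sin\kappa(z_j-c_j)}{z_j-c_j}\right)^{p+1},\qquad c_j\in\mathbb R,$$
with $\kappa>0$ so small that
$$|\varphi(z)|+|\nabla\varphi(z)|\le C(2+|z|)^{-p-1}e^{h_0|\operatorname{Im}z|/2}.$$
The manifolds $Z(f)$ and $Z(F_f)$ have countably many components. Select a point in each, and choose the $c_j$ so that $\varphi$ vanishes at none of these points.

We apply Proposition A.1 to the pairs
$$(H,U)=(f,\varphi)\qquad\text{and}\qquad(H,U)=(F_f,\varphi f^\sharp).$$
Condition (a) holds for both, since $f^\sharp\ne0$ on $Z(F_f)$.

For (b), put $\varphi_Q=e^{-h(y_Q)}\varphi$ and $u_\lambda=u+\lambda\varphi_Q$. As $|z_Q|\to\infty$, we have $\sup_Q(|\varphi_Q|+|\nabla\varphi_Q|)=o(\zeta_Q)$. Let $|\lambda|\le r$ and let $Q$ be sufficiently far out. Then $|\varphi_Q|<\zeta_Q/2$ on $Q$. By (A.2), the jet $(u_\lambda,v,\nabla u_\lambda,\nabla v)$ stays at distance at least $\zeta_Q/2$ from $\Sigma_Q$.

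At a zero of $f+\lambda\varphi$ in $Q$ we have $u_\lambda=0$. Hence $|\nabla u_\lambda|\ge\zeta_Q/2>|\varphi_Q|$, which is (b) for the first pair.

At a zero of $F_f+\lambda\varphi f^\sharp$ in $Q$ we have $u_\lambda v=\tau_Q$, so $v\ne0$. The jet can be brought into $\Sigma_Q$ by moving only its gradient coordinates, through the distance $|\nabla(u_\lambda v)|/(|u_\lambda|^2+|v|^2)^{1/2}$. Therefore
$$|\nabla(u_\lambda v)|\ge\tfrac12\zeta_Q|v|>|\varphi_Qv|,$$
which is (b) for the second pair.

Both zero sets are thus connected, and (R2) holds. ∎

## References

[1] B. Alexeev, A. S. Bandeira, M. Fickus and D. G. Mixon, "Phase retrieval with polarization," *SIAM J. Imaging Sci.* **7**, 35–66 (2014).

[2] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.* **35**, 787–803 (2006).

[3] S. A. Broughton, "Milnor numbers and the topology of polynomial hypersurfaces," *Invent. Math.* **92**, 217–241 (1988).

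[4] J.-F. Cai, Z. Jin, T. Wu and R. Xia, "Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns," arXiv:2609.30825 (2026).

[5] E. J. Candès, X. Li and M. Soltanolkotabi, "Phase retrieval from coded diffraction patterns," *Appl. Comput. Harmon. Anal.* **39**, 277–299 (2015).

[6] J. Chen and M. Yuan, "One-bit phase retrieval: optimal rates and efficient algorithms," arXiv:2405.04733 (2024).

[7] P. Chen, A. Fannjiang and G.-R. Liu, "Phase retrieval with one or two diffraction patterns by alternating projection with the null initialization," arXiv:1510.07379 (2015).

[8] P. Chen, A. Fannjiang and G.-R. Liu, "Phase retrieval by linear algebra," *SIAM J. Matrix Anal. Appl.* **38**, 854–868 (2017).

[9] S. R. Curtis and A. V. Oppenheim, "Reconstruction of multidimensional signals from zero crossings," *J. Opt. Soc. Am. A* **4**, 221–231 (1987).

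[10] R. Dudeja, M. Bakhshizadeh, J. Ma and A. Maleki, "Analysis of spectral methods for phase retrieval with random orthogonal matrices," *IEEE Trans. Inform. Theory* **66**, 5182–5203 (2020).

[11] A. Fannjiang, "Absolute uniqueness of phase retrieval with random illumination," *Inverse Problems* **28**, 075008 (2012).

[12] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," *Probab. Theory Related Fields* **165**, 1025–1049 (2016).

[13] M. H. Hayes and J. H. McClellan, "Reducible polynomials in more than one variable," *Proc. IEEE* **70**, 197–198 (1982).

[14] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: optimal sampling rate," arXiv:2608.02450 (2026).

[15] M. A. Iwen, A. Viswanathan and Y. Wang, "Fast phase retrieval from local correlation measurements," *SIAM J. Imaging Sci.* **9**, 1655–1688 (2016).

[16] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

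[17] Y. Mroueh, "Robust phase retrieval and super-resolution from one bit coded diffraction patterns," arXiv:1402.2255 (2014).

[18] J. L. C. Sanz and T. S. Huang, "Unique reconstruction of a band-limited multidimensional signal from its phase or magnitude," *J. Opt. Soc. Am.* **73**, 1446–1450 (1983).

[19] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.* **159**, 177–184 (1993).
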